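# Min–max representations of regularized regression for convex losses and arbitrary error norms, with an exact equivalence for linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Burgard, Krause, Kreber and Morales (2021) related regularization to min–max robustification when the loss is a convex function of the semi-norm that measures the errors and the penalty is a sum of convex functions of norms. We admit any finite convex loss, any error norm, and any penalty that is nondecreasing in finitely many semi-norms. Every local minimizer then solves a min–max problem for a tolerance version of the loss, with explicit, data-dependent parameters. We also show that the equality of solution sets stated in the earlier theorem holds for all data only if all its transformations are affine. We restore the equality by an arbitrarily small enlargement of the uncertainty set that also perturbs the response. Finally, we consider Gaussian linear mixed models with Euclidean error bounds fixed in advance. Under a commutation condition, which is automatic for unit-level errors, the min–max likelihood and a penalized likelihood coincide once the variance parameters are profiled out.

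**Keywords** Covariate errors · Non-convex penalties · Robust optimization · Variance components

## 1 Introduction

Covariates in regression are often recorded with errors whose size can be bounded but whose distribution is unknown. Let $y\in\mathbb R^n$ be the response, $X\in\mathbb R^{n\times p}$ the observed design matrix, and $r(\beta)=y-X\beta$ the residual. Min–max robustification guards against all perturbations in an uncertainty set $\mathbb U$ by solving

$$\min_{\beta}\max_{\Delta\in\mathbb U} g\big(y-(X+\Delta)\beta\big).\tag{1}$$

El Ghaoui and Lebret (1997) and Xu et al. (2010) connected such problems with $\ell_2$- and $\ell_1$-penalties. Bertsimas and Copenhaver (2018) proved that the inner maximum equals $g(r(\beta))+H(\beta)$ when $g$ is a non-zero semi-norm, $H$ is a norm, and

$$\mathbb U=\{\Delta: g(\Delta\gamma)\le H(\gamma)\text{ for all }\gamma\in\mathbb R^p\}.\tag{2}$$

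In order to cover the LASSO, Ridge regression and the Elastic Net, Burgard et al. (2021) studied

$$\min_\beta\; f\big(g(r(\beta))\big)+\sum_{l=1}^d\lambda_lf_l\big(h_l(\beta)\big),\tag{3}$$

where $\lambda_l>0$, the $h_l$ are norms, and $f,f_1,\dots,f_d:\mathbb R_+\to\mathbb R_+$ are increasing and convex. Their Theorem 1 states that (1) and (3) have the same solution set for $H=\sum_l\varphi_lh_l$ with suitable $\varphi_l>0$.

This framework has three limitations. First, the loss must be a function of the semi-norm that measures the errors. Without this link, the additive formula generally fails (Bertsimas and Copenhaver 2018). For squared loss and row-wise errors, Ribeiro et al. (2023) recover the LASSO and Ridge regression when the response is nonnegative, the covariates are centered and the coefficients are small. Stefansson et al. (2026) describe the solutions of related Wasserstein problems for small and large radii. Second, the penalty must be convex. Non-convex penalties have been interpreted through optimistic formulations instead (Bertsimas et al. 2017; Norton et al. 2017). Third, in linear mixed models (LMMs), only the fixed effects enter the min–max problem, with the covariance matrix held fixed.

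This paper addresses all three limitations.

- Theorem 1 covers every finite convex loss, every error norm, and every penalty that is nondecreasing in finitely many semi-norms. The min–max problem uses a tolerance version of the loss, with parameters that depend on the solution.
- Theorem 2 corrects the earlier theorem. Every solution of (3) does solve (1), but the solution sets can be matched for all data only if $f$ and all $f_l$ are affine. An arbitrarily small enlargement of $\mathbb U$, including response perturbations, always restores equality.
- Theorems 3 and 4 treat fixed effects and variance parameters jointly, for Euclidean error bounds that satisfy a commutation condition. Here the uncertainty set is chosen in advance, and the same Gaussian likelihood appears on both sides.

Section 2 develops the general equivalence. Section 3 turns to the LMM likelihood, and Section 4 concludes. All proofs are collected in Appendices 1 to 5.

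## 2 Min–max robustification

### 2.1 Worst-case values of convex losses

**Assumption 1** The loss $L:\mathbb R^n\to\mathbb R$ is convex. The function $g$ is a non-zero semi-norm on $\mathbb R^n$, and $L(z+k)=L(z)$ whenever $g(k)=0$. The functions $h_1,\dots,h_d$ are semi-norms on $\mathbb R^p$.

The invariance condition is automatic if $g$ is a norm or if $L$ is a function of $g$. Write $g^\circ(u)=\sup\{u'k:g(k)\le1\}$ and define

$$L_s(z)=\min_{g(k)\le s}L(z+k)\quad(s\ge0),\qquad L_s(z)=\max_{g(k)\le -s}L(z+k)\quad(s\le0).$$

Thus $L_0=L$. For $s>0$ we call $L_s$ the loss with *tolerance* $s$. It is an infimal convolution, and the insensitive loss of Vapnik (1995) is an example.

**Lemma 1** *Let Assumption 1 hold, let $N$ be a semi-norm on $\mathbb R\times\mathbb R^p$, and put*

$$\mathbb U(N)=\{(\delta,\Delta)\in\mathbb R^n\times\mathbb R^{n\times p}: g(\xi\delta-\Delta\gamma)\le N(\xi,\gamma)\text{ for all }\xi,\gamma\}.$$

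*Then, for all $s\in\mathbb R$, $z\in\mathbb R^n$ and $\beta\in\mathbb R^p$,*

$$\max_{(\delta,\Delta)\in\mathbb U(N)}L_s(z+\delta-\Delta\beta)=L_{s-N(1,\beta)}(z).$$

*Likewise, for the set (2) with any semi-norm $H$, we have $\max_{\Delta\in\mathbb U}L_s(z-\Delta\beta)=L_{s-H(\beta)}(z)$. For $L=g$ and $s=0$, the two maxima are $g(z)+N(1,\beta)$ and $g(z)+H(\beta)$.*

Appendix 1 gives the proof. It combines the rank-one construction of Bertsimas and Copenhaver (2018) with a functional form of the cancellation law for convex sets (Rådström 1952). Conjugate functions were used in a similar way for scalar losses by Ribeiro et al. (2023). The lemma says that the worst perturbation lowers the tolerance by exactly $H(\beta)$.

To match entire solution sets, we need a small enlargement of (2). Let $\varphi_l\ge0$ and $h_0=H=\sum_{l=1}^d\varphi_lh_l$. Given intervals $[a_l,b_l]\subset\mathbb R_+$ for $l=0,\dots,d$, put $c=\max_lb_l$ and

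$$N_\varepsilon(\xi,\gamma)=H(\gamma)+\varepsilon\max_{0\le l\le d}\max\big\{c|\xi|,\ (c-b_l)|\xi|+h_l(\gamma),\ (c+a_l)|\xi|-h_l(\gamma)\big\}.$$

Suppose that $0<\varepsilon\le1$, and that $\varepsilon\le\varphi_l$ for each $l\ge1$ with $a_l>0$. If $a_l=0$, the third entry is dominated by the first. If $a_l>0$, then $H-\varepsilon h_l$ is a semi-norm. Hence $N_\varepsilon$ is a maximum of semi-norms, and therefore a semi-norm. Moreover,

$$N_\varepsilon(1,\beta)=H(\beta)+\varepsilon c+\varepsilon D(\beta),\qquad D(\beta)=\max_{0\le l\le d}\operatorname{dist}\big(h_l(\beta),[a_l,b_l]\big).\tag{4}$$

Set $\mathbb U_\varepsilon=\mathbb U(N_\varepsilon)$. This set contains $\{0\}\times\mathbb U$, and its elements satisfy

$$g(\delta)\le2\varepsilon c,\qquad g(\Delta\gamma)\le H(\gamma)+\varepsilon\max_{0\le l\le d}h_l(\gamma).$$

The enlargement is thus of order $\varepsilon$. Joint perturbations of response and design go back to El Ghaoui and Lebret (1997). The term $\varepsilon D$ plays the role of an exact penalty.

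### 2.2 The general equivalence

We replace (3) by

$$\min_\beta\ \Phi\big(L(r(\beta)),h_1(\beta),\dots,h_d(\beta)\big).\tag{5}$$

Here $\Phi:L(\mathbb R^n)\times\mathbb R_+^d\to\mathbb R\cup\{\infty\}$ is nondecreasing in every argument, and $\Phi(a',x)<\Phi(a,x)$ whenever $a'<a$ and $\Phi(a,x)<\infty$. We call (5) a *monotone regularization*. Neither convexity nor continuity of $\Phi$ is required. Minimizers are always understood to have a finite objective value.

**Theorem 1** *Let Assumption 1 hold. In (i) and (ii), let $\hat\beta$ be a local minimizer of a monotone regularization (5), put $\hat r=r(\hat\beta)$, and suppose that $L(\hat r)>\inf L$.*

*(i) There are $u\in\partial L(\hat r)$ and $\mu_1,\dots,\mu_d\ge0$ with*

$$X'u\in\sum_{l=1}^d\mu_l\,\partial h_l(\hat\beta).\tag{6}$$

*For any such choice, $0<g^\circ(u)<\infty$. Define*

$$\varphi_l=\frac{\mu_l}{g^\circ(u)},\qquad H=\sum_{l=1}^d\varphi_lh_l,\qquad t=H(\hat\beta),\tag{7}$$

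*and let $\mathbb U$ be given by (2). Then $\hat\beta$ is a global solution of*

$$\min_\beta\max_{\Delta\in\mathbb U}L_t\big(y-(X+\Delta)\beta\big),\tag{8}$$

*and the optimal value is $L(\hat r)$.*

*(ii) Take $a_0=b_0=t$ and $[a_l,b_l]=[0,h_l(\hat\beta)]$ for $l\ge1$. For every $\varepsilon\in(0,1]$,*

$$\operatorname*{argmin}_\beta\max_{(\delta,\Delta)\in\mathbb U_\varepsilon}L_{t+\varepsilon c}\big(y+\delta-(X+\Delta)\beta\big)=E,$$

*where*

$$E=\{\beta:L(r(\beta))\le L(\hat r),\ h_l(\beta)\le h_l(\hat\beta)\text{ for }l=1,\dots,d\}.$$

*If $\hat\beta$ is a global minimizer of (5), so is every point of $E$. If $\hat\beta$ is a strict local minimizer, then $E=\{\hat\beta\}$.*

*(iii) Conversely, let $\varphi_l\ge0$ and $t\ge0$ be arbitrary, with $H=\sum_l\varphi_lh_l$. Every solution $\hat\beta$ of (8) with $H(\hat\beta)=t$ minimizes $L(r(\beta))$ subject to $H(\beta)\le t$. This constrained problem is a monotone regularization.*

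The proof is in Appendix 2. In the excluded case $L(\hat r)=\inf L$, the vector $\hat\beta$ solves (8) with $\varphi=0$ and $t=0$. We therefore obtain a complete characterization. The local minimizers of monotone regularizations are exactly the solutions of problems (8) that satisfy $H(\hat\beta)=t$. This holds for every choice of the error norm.

If $L=f\circ g$ with $f$ strictly increasing and convex, then $L_t(z)=f((g(z)-t)_+)$. Since the optimal value in (i) exceeds $f(0)$, problems (8) and (1) have the same solutions. This explains why no tolerance appears in Burgard et al. (2021).

For other losses, the tolerance cannot be dropped in general. Take $X=I_2$, $y=(2,1)'$, $L=\|\cdot\|_2^2$, $g=\|\cdot\|_\infty$ and $H=\varphi\|\cdot\|_2$. Ridge regression with $\lambda=1$ gives $\hat\beta=\hat r=y/2$. Without tolerance, the worst-case loss is $\sum_i(|y_i-\beta_i|+\varphi\|\beta\|_2)^2$. Its gradient at $\hat\beta$ is a multiple of $y$ minus $2\varphi\|\hat\beta\|_2(1,1)'$, so it is non-zero for $\varphi>0$. For $\varphi=0$ it equals $-y$. Hence no radius makes $\hat\beta$ optimal.

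### 2.3 Functions of norms

We now return to (3), reading "increasing" as strictly increasing. In this setting the whole solution set can be matched, with no restriction on the data.

**Theorem 2** *Let $g$ be a non-zero semi-norm, let $h_1,\dots,h_d$ be norms, and let $\lambda_1,\dots,\lambda_d>0$. Let $f,f_1,\dots,f_d:\mathbb R_+\to\mathbb R_+$ be strictly increasing and convex. Denote the solution set of (3) by $S$.*

*(i) For every $(y,X)$ there are $\varphi_1,\dots,\varphi_d>0$ such that every point of $S$ solves (1) with $H=\sum_l\varphi_lh_l$. They can be chosen so that, with $[a_l,b_l]=h_l(S)$ for $l=0,\dots,d$,*

$$\operatorname*{argmin}_\beta\max_{(\delta,\Delta)\in\mathbb U_\varepsilon}g\big(y+\delta-(X+\Delta)\beta\big)=S$$

*for all $0<\varepsilon\le\min\{1,\varphi_1,\dots,\varphi_d\}$.*

*(ii) The following statements are equivalent:*

- *For every $(y,X)$ there are $\varphi_1,\dots,\varphi_d>0$ such that the solution set of (1) equals $S$.*
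- *The functions $f,f_1,\dots,f_d$ are all affine.*

We prove this in Appendix 3. By (ii), Theorem 1 of Burgard et al. (2021), read as an equality of sets for all data, is true only in the case already covered by Bertsimas and Copenhaver (2018). Part (i) provides a valid equality under the original hypotheses.

The failure occurs for the ordinary LASSO on an open set of responses. Let $X=I_n$ and $\min_i|y_i|>\lambda/2$. The unique LASSO solution is $y-(\lambda/2)\operatorname{sign}(y)$. The robust objective $\|y-\beta\|_2+\varphi\|\beta\|_1$ is affine on the segment $y-\theta\operatorname{sign}(y)$, $0\le\theta\le\min_i|y_i|$. The LASSO solution lies strictly inside this segment, so it is never the only robust solution. Uniqueness for this objective is studied by Berk et al. (2023).

On the other hand, the original equality is valid if $g=\|\cdot\|_2$ and $[y,X]$ has full column rank. The robust objective is then strictly convex, so the inclusion in (i) suffices.

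Some dependence of $\varphi$ on the data is unavoidable. For a fixed set $\mathbb U$, the solutions of (1) scale with $y$, whereas those of the LASSO do not.

### 2.4 Uncertainty sets for standard methods

Throughout this subsection, $L(\hat r)>\inf L$.

**Ridge regression, the LASSO and the Elastic Net.** Let $L(z)=z'V^{-1}z$ with $V$ positive definite, and take the penalty $\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$. For any error norm $g$, formula (7) gives

$$\varphi_1=\frac{\lambda_1}{2g^\circ(V^{-1}\hat r)},\qquad\varphi_2=\frac{\lambda_2\|\hat\beta\|_2}{g^\circ(V^{-1}\hat r)}.$$

For $V=I_n$ and $g=\|\cdot\|_2$, the first formula is the known relation between the LASSO and the square-root LASSO (Sun and Zhang 2012).

Now take $V=I_n$ and $g=\|\cdot\|_\infty$ instead. Every LASSO solution with $\hat r\ne0$ solves

$$\min_\beta\max_{|\Delta_{ik}|\le\varphi}\sum_{i=1}^n\Big(\big|[y-(X+\Delta)\beta]_i\big|-t\Big)_+^2,\qquad\varphi=\frac{\lambda_1}{2\|\hat r\|_1},\quad t=\varphi\|\hat\beta\|_1.$$

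With the tolerance included, the LASSO is therefore min–max optimal against entrywise bounded errors. The sign, centering and size conditions of Ribeiro et al. (2023) are not needed.

**Logistic regression.** For labels $v_i\in\{-1,1\}$, put $y=0$ and $L(z)=\sum_i\log(1+e^{v_iz_i})$. With $g=\|\cdot\|_\infty$ we get $L_t(z)=\sum_i\log(1+e^{v_iz_i-t})$, so the tolerance is a shift of the margin. Theorem 1 applies equally to the Huber, quantile and Poisson losses.

**Non-convex penalties.** SCAD, MCP, bridge penalties, the $\ell_0$-penalty and best subset selection are monotone regularizations with $h_l(\beta)=|\beta_l|$. Write $X_l$ and $\Delta_l$ for the $l$-th columns. If $u$ satisfies (6), one may take $\mu_l=|X_l'u|$. This yields

$$\mathbb U=\big\{\Delta:g(\Delta_l)\le|X_l'u|/g^\circ(u),\ l=1,\dots,p\big\}.$$

For smooth concave penalties, the passage to a weighted $\ell_1$-norm is the local linear approximation of Zou and Li (2008).

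## 3 Min–max robust linear mixed model

### 3.1 Model and robust likelihood

Consider the model $y=X\beta+Zb+e$ with independent $b\sim N(0,\Gamma)$ and $e\sim N(0,\sigma^2I_n)$. The covariance matrix $V(\Gamma,\sigma^2)=Z\Gamma Z'+\sigma^2I_n$ ranges over a non-empty set $\mathcal V$ of positive definite matrices. Up to a constant, twice the negative log-likelihood is $Q(r(\beta);V)$, where

$$Q(z;V)=\log|V|+z'V^{-1}z.$$

We allow $m$ sources of covariate error. For non-zero matrices $A_1,\dots,A_m$ with $n$ rows and semi-norms $H_1,\dots,H_m$ on $\mathbb R^p$, let

$$\mathbb U_A=\Big\{\sum_{j=1}^mA_j\Delta_j:\ \|\Delta_j\gamma\|_2\le H_j(\gamma)\text{ for all }\gamma\text{ and }j\Big\}.$$

This set does not depend on $y$, $X$ or the variance parameters. Put $G_j=A_jA_j'$ and $G(\tau)=\sum_j\tau_jG_j$.

**Assumption 2** The matrices $G_1,\dots,G_m$ commute with each other and with every $V\in\mathcal V$.

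For unit-level errors, that is, $m=1$ and $A_1=I_n$, the assumption holds in every LMM. In the random intercept model with arbitrary domain sizes, it also holds when domain-level errors are added through $A_2=Z$.

Let $\mathcal W$ be the set of positive definite matrices of the form $V-G(\tau)$ with $V\in\mathcal V$ and $\tau\in(0,\infty)^m$. For $W\in\mathcal W$ and $x\in\mathbb R_+^m$, define the penalty

$$\pi(x;W)=\inf\Big\{\log\frac{|W+G(\tau)|}{|W|}+\sum_{j=1}^m\frac{x_j^2}{\tau_j}:\ \tau\in(0,\infty)^m,\ W+G(\tau)\in\mathcal V\Big\}.$$

**Theorem 3** *Under Assumption 2, for all $y$, $X$ and $\beta$,*

$$\inf_{V\in\mathcal V}\max_{\Delta\in\mathbb U_A}Q\big(y-(X+\Delta)\beta;V\big)=\inf_{W\in\mathcal W}\Big\{Q(r(\beta);W)+\pi\big(H_1(\beta),\dots,H_m(\beta);W\big)\Big\}$$

*as an identity in $[-\infty,\infty)$. In particular, the two profile objectives have the same minimizers in $\beta$.*

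Appendix 4 contains the proof. For a fixed weight matrix and one error source, the evaluation of the inner maximum is known from Sayed et al. (2002). The step to several commuting sources is an instance of hidden convexity (Ben-Tal and Teboulle 1996). What we add is that the multipliers $\tau_j$ can be absorbed into the covariance matrix, which turns the full robust likelihood into a penalized one.

With domain-level errors, $\mathcal W$ includes matrices with negative intraclass correlation. With unit-level errors, we show next that the model class is unchanged.

### 3.2 Estimation and prediction under unit-level errors

Let $m=1$, $A_1=I_n$ and $H=H_1$. Let $\Gamma$ range over any non-empty set of positive semi-definite matrices, and let $\sigma^2$ range over $(0,\infty)$. We compare

$$\min_{\beta,\Gamma,\sigma^2}\ \max_{\Delta\in\mathbb U_A}Q\big(y-(X+\Delta)\beta;V(\Gamma,\sigma^2)\big)\tag{9}$$

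with

$$\min_{\beta,\Gamma,\sigma^2}\ Q\big(r(\beta);V(\Gamma,\sigma^2)\big)+\pi\big(H(\beta);V(\Gamma,\sigma^2)\big).\tag{10}$$

For $x\ge0$ and positive definite $W$, let $\tau(x,W)$ be the unique $\tau\ge0$ with $\tau^2\operatorname{tr}[(W+\tau I_n)^{-1}]=x^2$.

**Theorem 4** *In this setting, suppose that $y$ is not in the column space of $[X,Z]$. Then $\mathcal W=\mathcal V$, and the following statements hold.*

*(i) With $\tau=\tau(x,W)$,*

$$\pi(x;W)=\log|I_n+\tau W^{-1}|+\tau\operatorname{tr}[(W+\tau I_n)^{-1}].$$

*This function is strictly increasing and strictly concave in $x$.*

*(ii) The map*

$$(\beta,\Gamma,\sigma^2)\mapsto\big(\beta,\ \Gamma,\ \sigma^2+\tau(H(\beta),V(\Gamma,\sigma^2))\big)$$

*is a bijection from the solution set of (10) onto that of (9).*

*(iii) Let $\hat W$ and $\hat V$ be the covariance matrices of corresponding solutions of (10) and (9), with common fixed effects $\hat\beta$. Then $\hat\beta$ minimizes*

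$$r(\beta)'\hat W^{-1}r(\beta)+2\sqrt{\operatorname{tr}(\hat V^{-1})}\;H(\beta).$$

*Furthermore, every worst-case residual $z$ at the solution of (9) satisfies $\hat V^{-1}z=\hat W^{-1}r(\hat\beta)$.*

The proof is given in Appendix 5. The condition on $y$ holds almost surely under the model if $[X,Z]$ has rank less than $n$.

The two problems produce the same fixed effects and the same random effect covariance. Their residual variances differ by the explicit amount $\tau$. They also produce the same predicted random effects, since $\hat\Gamma Z'\hat V^{-1}z=\hat\Gamma Z'\hat W^{-1}r(\hat\beta)$.

For example, suppose that each column of the error matrix has Euclidean norm at most $\varphi$, so that $H=\varphi\|\cdot\|_1$. By (iii), the min–max likelihood estimate of $\beta$ solves a generalized least squares LASSO with $\lambda=2\varphi\{\operatorname{tr}(\hat V^{-1})\}^{1/2}$.

## 4 Conclusion

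Once a tolerance is admitted, the min–max interpretation of regularization for a convex loss needs neither a convex penalty nor a link between the loss and the error norm. For functions of norms the tolerance disappears, but matching the solution sets generally requires a small enlargement of the uncertainty set. In these results, as in the earlier theorem, the uncertainty set depends on the data.

For the Gaussian mixed model likelihood with commuting Euclidean error sources, the uncertainty set can instead be fixed beforehand, and it determines the penalty. Our statements concern optimization problems and make no claim about consistency or mean squared errors. The case of non-commuting error sources is not settled here.

## Appendix 1: Proof of Lemma 1

In all appendices we use the standard conjugacy and subdifferential rules for finite convex functions (Rockafellar 1970).

In the definition of $L_s$, we may restrict $k$ to the orthogonal complement of $\ker g$, where the $g$-balls are compact. Hence the extrema are attained. Each $L_s$ is finite, convex and invariant under $\ker g$.

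Let $L^*$ be the conjugate of $L$. By invariance, every $u\in\operatorname{dom}L^*$ is orthogonal to $\ker g$, so $g^\circ(u)<\infty$. We claim that

$$L_s(z)=\sup_{u\in\operatorname{dom}L^*}\{u'z-L^*(u)-s\,g^\circ(u)\}\qquad\text{for all }s\in\mathbb R.\tag{11}$$

For $s\le0$, insert $L=L^{**}$ into the definition and exchange the two suprema. For $s\ge0$, the conjugate of $L_s$ is

$$\sup_{z,\ g(k)\le s}\{u'(z+k)-L(z+k)-u'k\}.$$

It equals $L^*(u)+sg^\circ(u)$ on $\operatorname{dom}L^*$ and $\infty$ elsewhere. Conjugating again gives (11).

Exchanging suprema in (11) now shows that

$$\max_{g(k)\le\rho}L_s(z+k)=L_{s-\rho}(z)\qquad(\rho\ge0).\tag{12}$$

Put $\rho=N(1,\beta)$. Every $(\delta,\Delta)\in\mathbb U(N)$ satisfies $g(\delta-\Delta\beta)\le\rho$. If $\rho=0$, the assertion follows from invariance.

If $\rho>0$, choose $(v_0,v)\in\partial N(1,\beta)$. Then $|v_0\xi+v'\gamma|\le N(\xi,\gamma)$ for all $\xi,\gamma$, and $v_0+v'\beta=\rho$. For any $k$ with $g(k)\le\rho$, the pair

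$$\delta=v_0k/\rho,\qquad\Delta=-kv'/\rho$$

lies in $\mathbb U(N)$ and satisfies $\delta-\Delta\beta=k$. Thus (12) proves the first assertion. If $N(\xi,\gamma)=H(\gamma)$, then $v_0=0$ and hence $\delta=0$, which proves the second.

Finally, $\max_{g(k)\le\rho}g(z+k)=g(z)+\rho$. The upper bound is the triangle inequality. It is attained at $k=\rho z/g(z)$ if $g(z)>0$, and at any $k$ with $g(k)=\rho$ otherwise. ∎

## Appendix 2: Proof of Theorem 1

*Existence of the multipliers.* Let $C=\{\beta:h_l(\beta)\le h_l(\hat\beta),\ l=1,\dots,d\}$. Suppose that some $\beta\in C$ has smaller loss than $\hat\beta$. By convexity, every point of the segment $(\hat\beta,\beta]$ lies in $C$ and has smaller loss. It therefore has a smaller objective value in (5), which contradicts local minimality. So $\hat\beta$ minimizes $L\circ r$ on $C$.

Let $J=\{l:h_l(\hat\beta)=0\}$ and $h_J=\sum_{l\in J}h_l$. The constraints with $l\in J$ define the subspace $T=\ker h_J$. The remaining constraints hold strictly at $0\in T$. By the multiplier theorem under Slater's condition, there are $\mu_l\ge0$ for $l\notin J$ such that $\hat\beta$ minimizes $L\circ r+\sum_{l\notin J}\mu_lh_l$ on $T$. Consequently,

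$$X'u\in w+\sum_{l\notin J}\mu_l\,\partial h_l(\hat\beta)$$

for some $u\in\partial L(\hat r)$ and $w\in T^\perp$.

Since $h_J$ is a norm on $\mathbb R^p/T$, there is $\mu\ge0$ with $|w'\gamma|\le\mu h_J(\gamma)$ for all $\gamma$. Together with $w'\hat\beta=h_J(\hat\beta)=0$, this gives $w\in\partial(\mu h_J)(\hat\beta)$. Setting $\mu_l=\mu$ for $l\in J$ proves (6).

*Part (i).* Take any $u$ and $\mu_1,\dots,\mu_d$ as in (6). Since $L(\hat r)>\inf L$, we have $u\ne0$ and so $g^\circ(u)>0$. Since $L^*(u)=u'\hat r-L(\hat r)$ is finite, we have $g^\circ(u)<\infty$.

By (6) and (7), $u'X(\beta-\hat\beta)\le g^\circ(u)(H(\beta)-t)$ for all $\beta$. Inserting $u$ into (11) therefore yields

$$L_s(r(\beta))\ \ge\ L(\hat r)+g^\circ(u)\big(t-H(\beta)-s\big)\qquad\text{for all }s,\beta.\tag{13}$$

By Lemma 1, the objective of (8) is $L_{t-H(\beta)}(r(\beta))$. It is at least $L(\hat r)$ by (13), and it equals $L_0(\hat r)=L(\hat r)$ at $\hat\beta$.

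*Part (ii).* By Lemma 1, (4) and (13), the objective is

$$R_\varepsilon(\beta)=L_{t-H(\beta)-\varepsilon D(\beta)}(r(\beta))\ \ge\ L(\hat r)+\varepsilon g^\circ(u)D(\beta).$$

The equation $D(\beta)=0$ means that $H(\beta)=t$ and $\beta\in C$. In that case $R_\varepsilon(\beta)=L(r(\beta))$. Hence the minimum of $R_\varepsilon$ is $L(\hat r)$, and the minimizers are exactly the points with $D(\beta)=0$ and $L(r(\beta))\le L(\hat r)$. All of them lie in $E$.

Conversely, let $\beta\in E$. Then $\beta\in C$, so $H(\beta)\le t$. Inequality (13) with $s=0$ gives $H(\beta)\ge t$. Thus $D(\beta)=0$, and $\beta$ is a minimizer.

The set $E$ is convex and contains $\hat\beta$. On $E$, the objective of (5) is at most its value at $\hat\beta$. This proves the last two claims.

*Part (iii).* If $H(\beta)\le t$, then

$$L(r(\beta))\ge L_{t-H(\beta)}(r(\beta))\ge L_{t-H(\hat\beta)}(r(\hat\beta))=L(r(\hat\beta)).$$

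The first inequality holds because $L_s\le L$ for $s\ge0$. The second is the optimality of $\hat\beta$ in (8), by Lemma 1. The constrained problem has the form (5) with $\Phi(a,x)=a$ if $\sum_l\varphi_lx_l\le t$, and $\Phi(a,x)=\infty$ otherwise. ∎

## Appendix 3: Proof of Theorem 2

Write $P=\sum_l\lambda_lf_l\circ h_l$, and let $F$ be the objective of (3). Extend $f$ and each $f_l$ to the negative half-line by their values at zero. The extensions are convex and nondecreasing.

The function $F$ is continuous, convex and coercive. Hence $S$ is non-empty, compact and convex, and each $h_l(S)$ is a compact interval. By Lemma 1, the objective of (1) is $R=g\circ r+H$.

*Part (i).* By Lemma 1 and (4), the objective for $\mathbb U_\varepsilon$ is $R+\varepsilon c+\varepsilon D$. Since $D\ge0$ and $S\ne\emptyset$, it suffices to find positive $\varphi_l$ with

$$S=\{\beta\in\operatorname{argmin}R:\ D(\beta)=0\}.\tag{14}$$

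If $S=\{0\}$, choose the $\varphi_l$ so large that $H(\beta)>g(X\beta)$ for all $\beta\ne0$. Then $R(\beta)>g(y)=R(0)$ for $\beta\neq0$, and (14) holds.

Otherwise, fix $\hat\beta\in S\setminus\{0\}$. For finite convex functions $\psi$ and $q$ with $\psi$ nondecreasing, the chain rule states that

$$\partial(\psi\circ q)(\beta)=\{\alpha v:\alpha\in\partial\psi(q(\beta)),\ v\in\partial q(\beta)\}$$

(Hiriart-Urruty and Lemaréchal 2001, Theorem D.4.3.1). It provides $\alpha\in\partial f(g(r(\hat\beta)))$ and $\alpha_l\in\partial f_l(h_l(\hat\beta))$ such that $\hat\beta$ minimizes $\alpha\,g\circ r+\sum_l\lambda_l\alpha_lh_l$.

We have $\alpha_l>0$, because $h_l(\hat\beta)>0$ and $f_l$ is strictly increasing. We also have $\alpha>0$, because a non-zero vector cannot minimize a norm. Put $\varphi_l=\lambda_l\alpha_l/\alpha$, so that $\hat\beta$ minimizes $R$.

Let $B\ge0$ and $B_l\ge0$ be the differences between $f$, $f_l$ and their supporting lines with slopes $\alpha$, $\alpha_l$ at the points above. Then

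$$F(\beta)-F(\hat\beta)=\alpha\big(R(\beta)-R(\hat\beta)\big)+B\big(g(r(\beta))\big)+\sum_{l=1}^d\lambda_lB_l\big(h_l(\beta)\big).$$

All terms on the right are nonnegative, so $\beta\in S$ if and only if all of them vanish. Since $D=0$ on $S$, this proves the inclusion "$\subseteq$" in (14).

Now let $\beta$ minimize $R$ and satisfy $D(\beta)=0$. For $l\ge1$ we have $h_l(\beta)\in h_l(S)$, so $B_l(h_l(\beta))=0$. Also $H(\beta)=H(\bar\beta)$ for some $\bar\beta\in S$. As $R(\beta)=R(\bar\beta)$, it follows that $g(r(\beta))=g(r(\bar\beta))$, so the term with $B$ vanishes too. Hence $\beta\in S$.

*Part (ii).* Suppose that all functions are affine, with slopes $\alpha,\alpha_l>0$. For $\varphi_l=\lambda_l\alpha_l/\alpha$, the difference $F-\alpha R$ is constant, so the solution sets agree.

Suppose instead that they are not all affine. Choose $x_0>0$ and $\beta_0\ne0$ such that $f$ is not affine on $[0,x_0]$, or some $f_l$ is not affine on $[0,h_l(\beta_0)]$. Take $\alpha\in\partial f(x_0)$, which is positive, and take $w$ with $\alpha w\in\partial P(\beta_0)$. Then

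$$\kappa:=w'\beta_0\ge\frac{P(\beta_0)-P(0)}{\alpha}>0.$$

Choose $z$ with $g(z)=1$, and set $X=zw'$ and $y=(x_0+\kappa)z$. Then $g(r(\beta))=|x_0+\kappa-w'\beta|$. The subgradient inequalities give

$$F(\beta)\ge f(x_0)+\alpha(\kappa-w'\beta)+P(\beta_0)+\alpha(w'\beta-\kappa)=F(\beta_0),$$

so $\beta_0\in S$.

Assume that $\operatorname{argmin}R=S$ for some $\varphi$. The function $\theta\mapsto R(\theta\beta_0)$ is affine on $[0,1+x_0/\kappa]$ and minimal at the interior point $\theta=1$. It is therefore constant, and the whole segment lies in $S$. Thus

$$f(x_0+\kappa-\theta\kappa)+\sum_l\lambda_lf_l\big(\theta h_l(\beta_0)\big)$$

is constant on that interval. If a sum of convex functions is constant, each summand is affine. This contradicts the choice of $x_0$ and $\beta_0$. ∎

## Appendix 4: Proof of Theorem 3

Fix $\beta$ and $V\in\mathcal V$, and write $r=r(\beta)$ and $x_j=H_j(\beta)$. By the rank-one construction in Appendix 1, the vector $-\Delta_j\beta$ ranges over the Euclidean ball of radius $x_j$. The inner maximum is therefore $\log|V|+M(r,x)$, where

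$$M(r,x)=\max\Big\{z'V^{-1}z:\ z=r+\sum_jA_jk_j,\ \|k_j\|_2\le x_j\Big\}.$$

Let $\mathcal T$ be the set of $\tau\in(0,\infty)^m$ for which $V-G(\tau)$ is positive definite. It is non-empty and open, and it is bounded because each $G_j\ne0$. We show that

$$M(r,x)=\inf_{\tau\in\mathcal T}q(\tau),\qquad q(\tau)=r'(V-G(\tau))^{-1}r+\sum_j\frac{x_j^2}{\tau_j}.\tag{15}$$

*Upper bound.* Let $\tau\in\mathcal T$ and $W=V-G(\tau)$. For any feasible $z$, put $v=V^{-1}z$. Completing squares gives

$$z'V^{-1}z=(2v'r-v'Wv)+\sum_j\big(2k_j'A_j'v-\tau_j\|A_j'v\|_2^2\big)\le q(\tau).\tag{16}$$

Equality requires $v=W^{-1}r$.

*Lower bound.* By Assumption 2, the matrices $V,G_1,\dots,G_m$ have a common orthonormal eigenbasis. Let $r_i$ be the coordinates of $r$ in this basis, and let $\omega_i(\tau)$ be the eigenvalues of $V-G(\tau)$. The first term of $q$ is $\sum_ir_i^2/\omega_i(\tau)$.

Suppose first that all $r_i$ and all $x_j$ are non-zero. Then $q$ tends to infinity at the boundary of $\mathcal T$, so it has a minimizer $\tau\in\mathcal T$. With $W=V-G(\tau)$ and $w=W^{-1}r$, stationarity reads $w'G_jw=x_j^2/\tau_j^2$. The vectors $k_j=\tau_jA_j'w$ thus have norm $x_j$. They give $z=Ww+G(\tau)w=Vw$, and

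$$z'V^{-1}z=w'Ww+\sum_j\tau_jw'G_jw=q(\tau).$$

This proves (15) in the present case.

In general, choose $(r^\nu,x^\nu)\to(r,x)$ with non-zero coordinates, $|r_i^\nu|\ge|r_i|$ and $x_j^\nu\ge x_j$. The corresponding functions satisfy $q^\nu\ge q$. Since $M$ is continuous,

$$\inf q\le\inf q^\nu=M(r^\nu,x^\nu)\to M(r,x).$$

Together with (16), this establishes (15).

*Change of variables.* By (15), the left side of the theorem is the infimum of

$$\log|V|+r'W^{-1}r+\sum_jx_j^2/\tau_j$$

over all $V\in\mathcal V$, positive definite $W$ and $\tau\in(0,\infty)^m$ with $V=W+G(\tau)$. Add and subtract $\log|W|$, and take the infimum first over $\tau$ with $W$ fixed. The result is the right side. ∎

## Appendix 5: Proof of Theorem 4

By the condition on $y$, every $r(\beta)$ has a non-zero component $r_0$ in $\ker Z'$. In particular, the smallest eigenvalue of $V(\Gamma,\sigma^2)$ is $\sigma^2$. So $V(\Gamma,\sigma^2)-\tau I_n$ is positive definite exactly when $\tau<\sigma^2$, and it then equals $V(\Gamma,\sigma^2-\tau)$. Since $\mathcal V$ is also closed under adding $\tau I_n$ for $\tau>0$, we obtain $\mathcal W=\mathcal V$ and

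$$\pi(x;W)=\inf_{\tau\ge0}\big\{\log|I_n+\tau W^{-1}|+x^2/\tau\big\}.\tag{17}$$

Here $0/0=0$, and $x^2/0=\infty$ for $x>0$.

*Part (i).* For $\tau>0$, the derivative of the expression in (17) has the sign of $\tau^2\operatorname{tr}[(W+\tau I_n)^{-1}]-x^2$. In terms of the eigenvalues $\omega_i$ of $W$, the first term is $\sum_i\tau^2/(\omega_i+\tau)$. It has positive derivative and increases from $0$ to $\infty$. So $\tau(x,W)$ is well defined and is the unique minimizer in (17), which gives the stated formula.

The function $\tau(\cdot,W)$ is continuous and strictly increasing, and it is smooth for $x>0$. By the envelope theorem,

$$\frac{\partial\pi}{\partial x}=\frac{2x}{\tau}=2\sqrt{\operatorname{tr}[(W+\tau I_n)^{-1}]}.\tag{18}$$

The right side is positive and strictly decreasing in $x$. It extends continuously to $x=0$, where it gives the right derivative. This proves (i).

*Part (ii).* For $\sigma^2>0$ and $\tau\ge0$, define

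$$K(\beta,\Gamma,\sigma^2,\tau)=\log|V(\Gamma,\sigma^2+\tau)|+r(\beta)'V(\Gamma,\sigma^2)^{-1}r(\beta)+H(\beta)^2/\tau.$$

Fix $(\beta,\Gamma,\sigma^2)$. By the proof of (i), $K$ has the unique minimizer $\tau=\tau(H(\beta),V(\Gamma,\sigma^2))$, and the minimum is the objective of (10).

Now fix $(\beta,\Gamma)$ and the sum $\bar\sigma^2=\sigma^2+\tau$ instead. Then $K=\log|V(\Gamma,\bar\sigma^2)|+q(\tau)$ for $\tau\in[0,\bar\sigma^2)$, with $q$ as in (15). There are two cases.

- If $H(\beta)>0$, then $q$ is strictly convex on $(0,\bar\sigma^2)$. It tends to infinity at both ends, because $q(\tau)\ge\|r_0\|_2^2/(\bar\sigma^2-\tau)+H(\beta)^2/\tau$.
- If $H(\beta)=0$, then $q$ is continuous and strictly increasing on $[0,\bar\sigma^2)$.

In both cases $q$ has a unique minimizer. By (15), the minimum of $K$ is the objective of (9) at $(\beta,\Gamma,\bar\sigma^2)$.

Consequently, the maps sending $(\beta,\Gamma,\sigma^2,\tau)$ to $(\beta,\Gamma,\sigma^2)$ and to $(\beta,\Gamma,\sigma^2+\tau)$ are bijections from $\operatorname{argmin}K$ onto the solution sets of (10) and (9), respectively. Composing the inverse of the first with the second proves (ii).

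*Part (iii).* The vector $\hat\beta$ minimizes $r(\beta)'\hat W^{-1}r(\beta)+\pi(H(\beta);\hat W)$. By concavity and (18),

$$\pi(H(\beta);\hat W)\le\pi(H(\hat\beta);\hat W)+2\sqrt{\operatorname{tr}(\hat V^{-1})}\,\big(H(\beta)-H(\hat\beta)\big).$$

Replacing the penalty by this upper bound, which is exact at $\hat\beta$, preserves the optimality of $\hat\beta$. This proves the first claim.

If $H(\hat\beta)=0$, then $\hat V=\hat W$ and $z=r(\hat\beta)$. Otherwise, the number $\tau$ with $\hat V=\hat W+\tau I_n$ is positive and minimizes $q$. By (15), every worst-case residual then gives equality in (16), which forces $\hat V^{-1}z=\hat W^{-1}r(\hat\beta)$. ∎
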